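\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Er}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Sharp convergence rates of splitting schemes for stochastic differential equations with H\"older multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the strong convergence rate of the Lie--Trotter and Strang splitting schemes for scalar stochastic differential equations whose diffusion coefficient is $q$-H\"older and may vanish. Fang, Span\`o and Tamborrino stated mean-square convergence of the Lie--Trotter scheme, without a rate and assuming moment bounds. We allow one-sided Lipschitz drifts with polynomially growing local Lipschitz constants. For both schemes, the mean absolute error and all higher moments of the maximal error are $O(h^{2q-1})$ if $1/2<q<1$, and $O(1/\log(1/h))$ if $q=1/2$. The exponent is twice the one known for Euler-type methods. A Weierstrass coefficient attains these bounds, and shows that neither scheme need converge if $q<1/2$. For the explicit schemes built on the Lamperti transform, we prove order one in $L^p$ for $1\le p<2\nu-1$, where $\nu$ is the smallest Feller index of the boundary. The main tool is an order-one bound for Riemann sums of Lipschitz functions of a scalar diffusion, which needs neither ellipticity nor smoothness of the noise.
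\end{abstract}
\noindent{\small\textbf{Keywords:} H\"older diffusion coefficients, lower error bounds, mean-square convergence, Pearson diffusions, splitting schemes, time reversal}

\section{Introduction}
This paper is about the scalar stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=f(X_t)\,dt+g(X_t)\,dW_t,\qquad X_0=x_0\in\R,\quad t\in[0,T],
\end{equation}
in which $f$ is locally Lipschitz, and $g$ is H\"older continuous with exponent $q$ and may vanish. Standard examples are the Cox--Ingersoll--Ross (CIR) and Wright--Fisher diffusions, whose noise behaves like a square root at the boundary, and the Ginzburg--Landau and Verhulst equations, whose drifts are superlinear. A splitting scheme writes $f=f_1+f_2$ and alternates, with step $h$, between the flow of the ordinary differential equation (ODE) with drift $f_1$ and the flow of the SDE with coefficients $f_2,g$. We ask how fast the Lie--Trotter (LT) and Strang (S) compositions converge.

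Fang, Span\`o and Tamborrino \cite{FST} use these schemes to build pseudo-likelihood estimators. Their Theorem~3.3 asserts that LT converges in mean square, uniformly in time, for every such decomposition, provided that the solution and the scheme have bounded moments of some order $p>2$. It gives no rate. They expect S to have the same order as LT \cite[Remark~6]{FST}, and their simulations suggest order one for the explicit schemes obtained from $f_2=gg'/2$.

The known rates for a general H\"older coefficient go back to Gy\"ongy and R\'asonyi \cite{GR}. Using the method of Yamada and Watanabe \cite{YW}, they bounded the mean absolute error of the Euler scheme by $Ch^{q-1/2}$ for $q>1/2$, and by $C/\log(1/h)$ for $q=1/2$. Vovchanskyi \cite{V1,V2} observed that their argument transfers to LT splitting. Zhang and Lan \cite{ZL} recently obtained the same two rates for a splitting Euler method with a smooth superlinear drift component.

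More is known for the CIR process, where the Feller index $\nu$ decides the rate. The first-order $L^p$ bounds of Alfonsi \cite{A} and of Neuenkirch and Szpruch \cite{NS}, for an implicit scheme, require $p<2\nu/3$, hence $\nu>3$ in mean square. Kelly and Lord \cite{KL} proved order $1/4$ for a splitting scheme. Li, Qiao and Zhang \cite{LQZ} proved the $L^1$ order $\min(\nu,1)$, with a logarithm at $\nu=1$, for an explicit splitting and $\nu\ge1/2$. For $\nu<1$ this matches the lower bound of Hefter and Jentzen \cite{HJ}.

For a general equation, one obstacle to exponents above $1/2$ is the drift. A splitting scheme samples $f_1$ once per step, so its error contains a Riemann sum error for $\int f_1(X_s)ds$. If $f_1$ is only Lipschitz, the direct bound is $h^{1/2}$. Kohatsu-Higa, Makhlouf and Ngo \cite{KMN} obtain $h\log(1/h)$ for non-degenerate diffusions with smooth coefficients, and Altmeyer and Chorowski \cite{AC} treat stationary Markov processes. Neither setting contains \eqref{sde}. We use two energy estimates to show that the law of $X_t$ moves with Wasserstein speed at most $Ct^{-1/2}$, however rough or degenerate $g$ is. The forward--backward martingale decomposition of Lyons and Zheng \cite{LZ} then gives order one.

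Our contributions are the following.
\begin{enumerate}
\item For the general decomposition of \cite[Theorem~3.3]{FST}, and for both LT and S:
\begin{itemize}
\item[(i)] the mean absolute and mean-square errors are $O(h^{2q-1})$ for $1/2<q<1$ and $O(1/\log(1/h))$ for $q=1/2$, with no moment hypothesis (Theorem~\ref{thm:upper});
\item[(ii)] these bounds are attained, for every moment (Theorem~\ref{thm:lower});
\item[(iii)] convergence can fail for every $q<1/2$, so the range of exponents printed in \cite{FST} has to be corrected (Remark~\ref{rem:range}).
\end{itemize}
\item The explicit schemes of \cite{FST} have order one in $L^p$ for $1\le p<2\nu-1$, and so in mean square for $\nu>3/2$, without differentiability of the drift (Theorem~\ref{thm:explicit}).
\item Riemann sums of Lipschitz functions of $X$ have order one in every $L^p$, with no condition on the modulus of continuity of $g$ (Proposition~\ref{prop:quad}).
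\end{enumerate}

Section~\ref{sec:model} gives the assumptions and the schemes, and Section~\ref{sec:results} the results. Section~\ref{sec:examples} applies them to specific models, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Model and properties}\label{sec:model}
We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions and carrying an $(\mathcal F_t)$-Brownian motion $W$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $a=g^2$, and $\mathcal Lu=fu'+\frac12au''$.

\begin{assumption}\label{ass1}
We have $f=f_1+f_2$, and there are $K>0$, $m\ge0$ and $q\in(0,1]$ such that, for all $x,y\in\R$ and $i=1,2$:
\begin{itemize}
\item[(i)] $(x-y)(f_i(x)-f_i(y))\le K(x-y)^2$ and $|f_i(x)-f_i(y)|\le K(1+|x|+|y|)^m|x-y|$;
\item[(ii)] $|g(x)-g(y)|\le K(|x-y|^q+|x-y|)$.
\end{itemize}
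\end{assumption}
If $q\ge1/2$, then \eqref{sde} and the equation with coefficients $f_2,g$ have pathwise unique strong solutions \cite{YW}, which do not explode. The explicit schemes use the next assumption instead.

\begin{assumption}\label{ass2}
The state space is a closed interval $\mathcal X$, possibly unbounded, with $x_0$ in its interior.
\begin{itemize}
\item[(i)] $g$ is positive in the interior and zero at the finite endpoints, and $a=g^2$ has a Lipschitz derivative on $\mathcal X$.
\item[(ii)] $f$ satisfies the inequalities of Assumption~\ref{ass1}(i) on $\mathcal X$.
\item[(iii)] With $f_2=a'/4=gg'/2$, the function $f_1=f-f_2$ is non-negative at a finite left endpoint and non-positive at a finite right endpoint.
\end{itemize}
\end{assumption}
Under Assumption~\ref{ass2}, we extend $f_1,f_2,g$ to $\R$ by composing them with the projection onto $\mathcal X$. Outside $\mathcal X$ the noise vanishes and the drifts do not point outwards, so $X$ and the flow of $f_1$ stay in $\mathcal X$. Let $\mathcal B$ be the set of finite endpoints $b$ with $a'(b)\ne0$, which we call \emph{square-root boundaries}, and put
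\[
\nu=\min_{b\in\mathcal B}\frac{2f(b)}{a'(b)},\qquad \delta(x)=\min_{b\in\mathcal B}|x-b|,\qquad\min\emptyset=\infty .
\]
Condition (iii) gives $\nu\ge1/2$, so some attainable boundaries are allowed.

\subsection{Splitting schemes}
Let $h=T/N\le1/16$, $t_k=kh$ and $\hat t=h\lfloor t/h\rfloor$. Let $\varphi^{[1]}_t$ be the flow of $\dot x=f_1(x)$. Put $\vartheta=1$ for $\bullet=\mathrm{LT}$ and $\vartheta=1/2$ for $\bullet=\mathrm S$. Starting from $X^\bullet_0=x_0$, one step consists of three stages:
\begin{align}
Y_{t_k}&=\varphi^{[1]}_{\vartheta h}(X^\bullet_{t_k}),\label{stage1}\\
dY_t&=f_2(Y_t)\,dt+\sigma_t\,g(Y_t)\,dW_t,\qquad t\in[t_k,t_{k+1}),\label{stage2}\\
X^\bullet_{t_{k+1}}&=\varphi^{[1]}_{(1-\vartheta)h}(Y_{t_{k+1}-}).\label{stage3}
\end{align}
We also use \eqref{stage1} for $k=N$, so that $Y_{t_k}=\varphi_h^{[1]}(Y_{t_k-})$ for $1\le k\le N$. Between grid points we set $X_t^\bullet=Y_t$. The error is $\Er_t=X^\bullet_t-X_t$.

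In the \emph{general schemes}, $\sigma\equiv1$: the stochastic subequation is solved exactly. This is the setting of \cite[Theorem~3.3]{FST}.

The \emph{explicit schemes} are defined under Assumption~\ref{ass2}. Let $\bar a$ be the $C^1$ extension of $a$ that is affine outside $\mathcal X$. For $x\in\mathcal X$, let $\Gamma(x,\cdot)$ solve
\begin{equation}\label{Gamma}
\partial_\xi^2\Gamma=\tfrac12\bar a'(\Gamma),\qquad\Gamma(x,0)=x,\qquad\partial_\xi\Gamma(x,0)=g(x).
\end{equation}
Then $(\partial_\xi\Gamma)^2=\bar a(\Gamma)$. Beyond a square-root boundary $\bar a<0$, and any other finite endpoint is an equilibrium, so $\Gamma$ stays in $\mathcal X$. This is the map $v^{-1}(v(x)+\xi)$ of \cite{FST}, where $v'=1/g$ and $v^{-1}$ is continued by reflection. For instance, $g(x)=2\sqrt x$ gives $\Gamma(x,\xi)=(\sqrt x+\xi)^2$. The explicit schemes take
\[
Y_t=\Gamma(Y_{t_k},W_t-W_{t_k}),\qquad t\in[t_k,t_{k+1}).
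\]
By It\^o's formula \eqref{stage2} holds, with $\sigma_t=-1$ when $\partial_\xi\Gamma<0$ and $\sigma_t=1$ otherwise. If $\mathcal B\neq\emptyset$, the explicit schemes therefore differ from the general ones and need their own argument.

\section{Mean-square convergence rates of the splitting schemes}\label{sec:results}
Constants $c,C>0$ never depend on $h$. Define
\begin{equation}\label{rate}
\varepsilon_q(h)=\begin{cases}h^{2q-1},&1/2<q<1,\\ 1/\log(1/h),&q=1/2,\\ 1,&0<q<1/2.\end{cases}
\end{equation}

\subsection{$L^1$ and mean-square bounds for the general schemes}
We first state the Riemann sum estimate on which all our upper bounds rest.

\begin{proposition}[Riemann sums]\label{prop:quad}
Let $f$ satisfy the inequalities of Assumption~\ref{ass1}(i), and let $g$ be continuous with at most linear growth. Suppose that uniqueness in law holds for \eqref{sde} from every initial point. If $|F(x)-F(y)|\le K(1+|x|+|y|)^m|x-y|$ for all $x,y$, then for every $p\ge1$
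\[
\Big\|\sup_{t\le T}|Q_t(F)|\Big\|_p\le Ch,\qquad\text{where}\quad Q_t(F)=\int_0^t\big(F(X_s)-F(X_{\hat s})\big)ds .
\]
\end{proposition}

\begin{theorem}[Convergence rates of LT and S]\label{thm:upper}
Let Assumption~\ref{ass1} hold, let $p>1$, and consider either general scheme. If $1/2\le q<1$, then
\begin{equation}\label{main}
\sup_{t\le T}\E|\Er_t|+\E\Big[\sup_{t\le T}|\Er_t|^p\Big]\le C\varepsilon_q(h).
\end{equation}
If $q=1$, then $\E[\sup_{t\le T}|\Er_t|^p]\le Ch^p$.
\end{theorem}

Under purely local hypotheses, as in \cite{FST}, the rate holds after localisation.

\begin{corollary}\label{cor:local}
Let $f_1,f_2$ be locally Lipschitz and $g$ locally $q$-H\"older, with $1/2\le q<1$. Suppose that neither $X$ nor the general scheme explodes on $[0,T]$. Then, for every $R>0$,
\[
\E\Big[\min\Big(1,\sup_{t\le T}|\Er_t|^2\Big)\one_{\{\sup_{t\le T}|X_t|\le R\}}\Big]\le C_R\,\varepsilon_q(h).
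\]
Hence $\sup_t|\Er_t|\to0$ in probability. The convergence holds in mean square if $\sup_t|X_t|$ and $\sup_t|X_t^\bullet|$ are bounded in $L^p$ for some $p>2$.
\end{corollary}

\subsection{Sharpness of the rates}
For $q\in(0,1)$, consider
\begin{equation}\label{weier}
f_1\equiv1,\qquad f_2\equiv0,\qquad g(x)=\frac32+c_q\sum_{n\ge0}2^{-nq}\cos(2^nx),\quad c_q=\frac{1-2^{-q}}2 .
\end{equation}
Then $1\le g\le2$. Splitting the sum at $2^n|x-y|=1$ gives $|g(x)-g(y)|\le C|x-y|^q$, so Assumption~\ref{ass1} holds.

\begin{theorem}[Lower bounds]\label{thm:lower}
Take the coefficients \eqref{weier}. Let $X$ and $X^\bullet$ be any adapted solutions of \eqref{sde} and of \eqref{stage1}--\eqref{stage3} with $\sigma\equiv1$. For each $p\ge1$ there are $c,h_0>0$, depending only on $p,q,T$, such that
\[
\E|\Er_T|^p\ge c\,\varepsilon_q(h),\qquad h\le h_0 .
\]
\end{theorem}

Thus the worst-case root mean-square order is exactly $q-1/2$ for $1/2<q<1$. At $q=1$ it jumps to one, which is also sharp. Indeed, for $f_1(x)=-x$, $f_2=0$ and $g=1$, both schemes replace the kernel in $\int_0^Te^{s-T}dW_s$ by a step function, so $\Er_T$ is Gaussian with variance at least $ch^2$.

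\begin{remark}\label{rem:range}
Assumption~1 of \cite{FST} is printed with $q\in(0,1/2)$. For such $q$ the coefficients \eqref{weier} satisfy it. They are bounded, so the moment hypothesis of \cite[Theorem~3.3]{FST} holds too. A pair $(X,Y)$ exists on a suitable space, by weak existence for continuous coefficients applied step by step. By Theorem~\ref{thm:lower}, no choice of solutions converges. The statement in \cite{FST} therefore needs $q\ge1/2$, which all its examples satisfy locally. Its proof uses an interpolation that spreads the ODE increment over the step. For constant $f_1$ that process solves \eqref{sde} itself, so it is not the LT composition, and we do not use it.
\end{remark}

Coefficients that are rough at every point were used by Barlow \cite{B} to disprove pathwise uniqueness for $q<1/2$, and our example follows his idea. Local times of the error also drive the lower bound of Mazzonetto and Salimova \cite{MS} for the Euler scheme with discontinuous noise.

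\subsection{Order one for the explicit schemes}
\begin{theorem}[Explicit LT and S]\label{thm:explicit}
Let Assumption~\ref{ass2} hold, and consider either explicit scheme.
\begin{itemize}
\item[(i)] If $1<\nu\le\infty$, then $\E[\sup_{t\le T}|\Er_t|^p]\le Ch^p$ for $1\le p<2\nu-1$.
\item[(ii)] If $1/2\le\nu\le1$, then $\sup_{t\le T}\E|\Er_t|+\E[\sup_{t\le T}|\Er_t|^p]\le Ch^\beta$ for all $p>1$ and $0<\beta<\nu$.
\end{itemize}
\end{theorem}
For the CIR process, the $L^1$ order at the terminal time is due to \cite{LQZ}, without the loss in $\beta$. The proof of (ii) uses, as theirs does, a smoothed absolute value and an inverse moment. What is new here is the class of equations and the $L^p$ range in (i). By \cite{HJ}, no exponent $\beta>\nu$ is possible in (ii) when $\nu<1$.

\section{Pearson diffusions and additional models}\label{sec:examples}
Pearson diffusions have $f(x)=-\theta(x-\mu)$, and $g^2$ is a polynomial of degree at most two. With $\theta,\alpha>0$, Theorem~\ref{thm:explicit} gives the following.
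\begin{center}
\begin{tabular}{llll}
\hline
Model & $g(x)^2/(2\theta\alpha)$ & $\nu$ & Mean-square order one\\
\hline
Ornstein--Uhlenbeck & $1$ & $\infty$ & always\\
Student & $1+x^2$ & $\infty$ & always\\
Inhomogeneous geometric & $x^2$ & $\infty$ & $\mu\ge0$\\
CIR & $x$ & $\mu/\alpha$ & $\mu>3\alpha/2$\\
$F$ diffusion & $x(1+x)$ & $\mu/\alpha$ & $\mu>3\alpha/2$\\
Wright--Fisher & $x(1-x)$ & $\min(\mu,1-\mu)/\alpha$ & $\min(\mu,1-\mu)>3\alpha/2$\\
\hline
\end{tabular}
\end{center}
The Verhulst and Ginzburg--Landau equations on $[0,\infty)$ have $g(x)=\alpha x$ and $f_1(x)=c_1x-c_2x^j$, with $c_2>0$ and $j=2,3$ respectively. Here $\nu=\infty$, so both schemes have order one in every $L^p$.

\section{Conclusion}\label{sec:conclusion}
For $q<1$, the worst-case mean-square error of the general LT and S schemes has the exact order \eqref{rate}. In particular, the symmetric composition does not improve the strong order on this class. The gain over Euler-type bounds comes from solving the stochastic subequation exactly, which for a rough $g$ takes more than the Brownian increments. The explicit schemes use only those increments, and reach order one under Assumption~\ref{ass2} when $\nu$ is large enough. We do not claim that the range $p<2\nu-1$ is optimal. Superlinear noise, as in the Ahn--Gao model, and time-dependent coefficients are not covered.

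\appendix
\section{Proofs of the upper bounds}\label{app:upper}
Throughout, $\Lambda\ge1$ denotes a random variable and $\lambda_t\ge1$ a measurable process, not necessarily adapted, whose moments of each order are bounded uniformly in $h$ and $t$. Like $C$, they may change from line to line. We write $w(x)=(1+|x|)^{m+1}$, and $\pi_R$ for the projection onto $[-R,R]$.

\subsection{Auxiliary results}
Our hypotheses give $xf_i(x)+g(x)^2\le C(1+x^2)$, and hence $1+\varphi^{[1]}_t(x)^2\le e^{Ct}(1+x^2)$. By It\^o's formula, for each $r\ge2$ and $C_r$ large enough,
\[
e^{-C_rt}(1+X_t^2)^{r/2}\qquad\text{and}\qquad e^{-C_r(t+\hat t)}(1+Y_t^2)^{r/2}
\]
are non-negative local supermartingales. The second has only non-positive jumps. Since $r$ is arbitrary, the maximal inequality gives, for all $r\ge1$,
\begin{equation}\label{mom}
\Big\|\sup_{t\le T}|X_t|\Big\|_r+\Big\|\sup_{t\le T}|Y_t|\Big\|_r+\Big\|\sup_{t\le T}|X^\bullet_t|\Big\|_r\le C(1+|x_0|).
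\end{equation}

\begin{lemma}[Garsia's lemma \cite{G}]\label{lem:garsia}
Let $0=A_0\le\dots\le A_N$ be adapted to $(\mathcal G_j)$, and let $A_N,U\in L^r$ with $r>1$. If $\E[A_N-A_{j-1}\mid\mathcal G_j]\le\E[U\mid\mathcal G_j]$ for $1\le j\le N$, then $\|A_N\|_r\le r\|U\|_r$.
\end{lemma}
\begin{proof}
Conditioning at the first $j$ with $A_j>u$ gives $\E(A_N-u)_+\le\E[U\one_{\{A_N>u\}}]$. Integration against $r(r-1)u^{r-2}du$ yields $\E A_N^r\le r\E[UA_N^{r-1}]$. Now use H\"older's inequality.
\end{proof}

Call the pair $(f,a)$ \emph{regular} if both functions are bounded, with bounded derivatives of all orders, and $\inf a>0$. In that case $X_t$ has a smooth positive density $\rho_t$ for $t>0$. The density and its derivatives have Gaussian decay, locally uniformly in $t>0$, and the semigroup $P_t$ preserves $C_b^\infty$ \cite{F}. These facts justify the integrations by parts below, but no constant will depend on them. We use the following special case of \cite[Theorem~2.1]{HP}.

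\begin{lemma}[Time reversal]\label{lem:rev}
If $(f,a)$ is regular, then $(X_{T-u})_{0\le u<T}$ is, in its own filtration, a diffusion with generator $\bar{\mathcal L}_{T-u}$, where
\[
\bar{\mathcal L}_tF=\tfrac12aF''+\big(-f+(a\rho_t)'/\rho_t\big)F' .
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:quad}}
The key step is a bound on the probability flux $J_t=f\rho_t-\frac12(a\rho_t)'$.

\begin{lemma}\label{lem:flux}
Let $(f,a)$ be regular, let $X_0=x$, and suppose that
\begin{equation}\label{unif}
f'\le K,\qquad|f|\le Kw,\qquad a(y)\le K(1+|y|)^2 .
\end{equation}
Then $\int|J_t(y)|dy\le Cw(x)t^{-1/2}$ for $0<t\le T$, where $C$ depends only on $K,m,T$.
\end{lemma}
\begin{proof}
Fix $t$ and put
\[
\ell=w(x)\sqrt t,\qquad\chi(y)=1+(y-x)^2/\ell^2,\qquad\psi=1/\chi .
\]
By \eqref{mom} and the Burkholder--Davis--Gundy (BDG) inequality, $\|X_s-x\|_r\le C\ell$ for $s\le t$. Thus $\chi(X_s)$ and $\ell\chi'(X_s)$ have bounded moments of all orders.

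\emph{Step 1: forward energy.} Let $\Pi_s(y)=\PP(X_s>y)$, so that $\partial_s\Pi_s=J_s$ and $\Pi_s'=-\rho_s$. Integration by parts gives
\[
\frac d{ds}\int\Pi_s(1-\Pi_s)\chi\,dy=\int a\rho_s^2\chi\,dy+\int(1-2\Pi_s)\big(f\chi+\tfrac12a\chi'\big)\rho_s\,dy .
\]
The last integral has modulus at most $Cw(x)+C(1+|x|)^2/\ell\le C\ell/t$. Moreover, $\Pi_t(y)(1-\Pi_t(y))$ is at most the probability that $y$ lies between $x$ and $X_t$. Hence
\[
\int\Pi_t(1-\Pi_t)\chi\,dy\le\E[|X_t-x|\chi(X_t)]\le C\ell .
\]
Integrate the identity over $[s_0,t]$, drop the non-negative term at $s_0$, and let $s_0\downarrow0$. This gives
\begin{equation}\label{en1}
\int_0^t\!\!\int a\rho_s^2\chi\,dy\,ds\le C\ell .
\end{equation}

\emph{Step 2: backward energy.} Let $F'\in C_c^\infty$ with $|F'|\le1$, and put $u_s=(P_sF)'$. Then $\partial_su=(\frac12au'+fu)'$. In this equation the coefficient of $u$ is $f'\le K$, so the maximum principle gives $|u_s|\le e^{Ks}$. By integration by parts and Young's inequality,
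\begin{align*}
\frac d{ds}\int u^2\psi&=-\int a(u')^2\psi-\int auu'\psi'+\int(f'\psi-f\psi')u^2\\
&\le-\frac12\int a(u')^2\psi+\int\Big(\frac a2\Big(\frac{\psi'}\psi\Big)^2+f'-f\frac{\psi'}\psi\Big)u^2\psi .
\end{align*}
Here $\psi'/\psi=-2(y-x)/(\ell^2+(y-x)^2)$. From \eqref{unif},
\[
a(y)\le C\big((1+|x|)^2+(y-x)^2\big),\qquad f(y)(y-x)\le K(y-x)^2+Kw(x)|y-x| .
\]
So the bracket is at most $C(1+w(x)^2/\ell^2)\le C/t$. Since $u$ is bounded and $\int\psi=\pi\ell$,
\begin{equation}\label{en2}
\int_0^t\!\!\int a(u_s')^2\psi\,dy\,ds\le C\ell .
\end{equation}

\emph{Step 3: pairing.} For every $s\in(0,t)$,
\[
\int F'J_t\,dy=\partial_tP_tF(x)=P_s\mathcal LP_{t-s}F(x)=\int\rho_s\big(\tfrac12au'_{t-s}+fu_{t-s}\big)dy .
\]
Average over $s$. For the first term, use $\chi\psi=1$, the Cauchy--Schwarz inequality, \eqref{en1} and \eqref{en2}. For the second, use $|u|\le e^{KT}$ and \eqref{mom}. We obtain
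\[
\Big|\int F'J_t\,dy\Big|\le C\ell/t+Cw(x)\le Cw(x)t^{-1/2}.
\]
The supremum over $F'$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
\emph{Step 1: an $L^1$ bound.} We claim that, for $X_0=x$ and every $1$-Lipschitz $F$,
\begin{equation}\label{L1quad}
\E\max_{n\le N}|Q_{t_n}(F)|\le Chw(x),
\end{equation}
with $C$ independent of $F$ and $x$. Assume first that $(f,a)$ is as in Lemma~\ref{lem:flux} and that $F\in C_c^\infty$. Put
\[
M_t=F(X_t)-F(x)-\int_0^t\mathcal LF(X_r)dr,\qquad
\bar M_u=F(X_{T-u})-F(X_T)-\int_{T-u}^T\bar{\mathcal L}_rF(X_r)dr .
\]
By Lemma~\ref{lem:rev}, both are martingales, in their respective filtrations. Their quadratic variations are at most $\int_0^Ta(X_r)dr$. Since $\mathcal LF-\bar{\mathcal L}_rF=2F'J_r/\rho_r$, for $s\ge h$ we have
\[
F(X_s)-F(X_{\hat s})=\tfrac12(M_s-M_{\hat s})-\tfrac12(\bar M_{T-\hat s}-\bar M_{T-s})+\int_{\hat s}^s\frac{F'J_r}{\rho_r}(X_r)\,dr .
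\]
Integrate over $s\in[h,t_n]$. After integration by parts on each step, the first two terms become integrals against $dM$ and $d\bar M$ of deterministic functions bounded by $h$. By Doob's inequality, their maxima over $n$ have $L^2$ norm at most $Ch(1+|x|)$. The maximum of the third term has expectation at most
\[
h\int_0^T\E\frac{|J_r|}{\rho_r}(X_r)\,dr=h\int_0^T\!\!\int|J_r|\,dy\,dr\le Chw(x),
\]
by Lemma~\ref{lem:flux}. As $|Q_h(F)|\le2h\sup_t|X_t|$, this proves \eqref{L1quad} in the regular case. Every $1$-Lipschitz function is a locally uniform limit of $1$-Lipschitz functions in $C_c^\infty$, so Fatou's lemma removes the restriction on $F$.

For general coefficients, mollify $f\circ\pi_j$ and $1/j+a\circ\pi_j$ at scale $1/j$. The resulting pairs are regular, satisfy \eqref{unif} with a common constant, and converge locally uniformly to $(f,a)$. By \eqref{mom} and BDG, the laws of the solutions are tight in $C[0,T]$. Every limit solves the martingale problem for $\mathcal L$, so it is the law of $X$; see \cite[Section~11.1]{SV}. The functional in \eqref{L1quad} is non-negative and continuous on $C[0,T]$, so the bound passes to the limit.

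\emph{Step 2: higher moments.} Let $F$ be $1$-Lipschitz and $A_j=\max_{i\le j}|Q_{t_i}(F)|$. Then
\[
A_N-A_{j-1}\le2h\sup_t|X_t|+\max_{n\ge j}|Q_{t_n}(F)-Q_{t_j}(F)| .
\]
By the Markov property and \eqref{L1quad}, the last term has conditional expectation at most $Chw(X_{t_j})$ given $\mathcal F_{t_j}$. So Lemma~\ref{lem:garsia} applies with $U=Ch\sup_tw(X_t)$. Together with $|Q_t-Q_{\hat t}|\le2h\sup_s|X_s|$, this gives
\begin{equation}\label{Lpquad}
\Big\|\sup_t|Q_t(F)|\Big\|_p\le C_p\,h\operatorname{Lip}(F)
\end{equation}
for all Lipschitz $F$ and all $p$.

\emph{Step 3: polynomial growth.} Write $F=F\circ\pi_1+\sum_{j\ge0}F_j$, where $F_j=F\circ\pi_{2^{j+1}}-F\circ\pi_{2^j}$. Then $\operatorname{Lip}(F_j)\le C2^{jm}$, and $Q(F_j)\equiv0$ unless $\sup_t|X_t|>2^j$. By \eqref{Lpquad} with exponent $2p$,
\[
\Big\|\sup_t|Q_t(F_j)|\Big\|_p\le Ch\,2^{jm}\,\PP\Big(\sup_t|X_t|>2^j\Big)^{1/(2p)} .
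\]
By \eqref{mom}, these bounds sum to at most $Ch$.
\end{proof}

\subsection{The error over the entire time interval}
In this subsection Assumption~\ref{ass1} holds with $q\ge1/2$, and the signs $\sigma_t$ in \eqref{stage2} are arbitrary. Put $D=Y-X$ and
\begin{gather*}
Z_t=\int_0^tB_s\,ds+\int_0^tG_s\,dW_s,\\
B_t=f_1(Y_{\hat t})-f_1(X_{\hat t})+f_2(Y_t)-f_2(X_t),\qquad G_t=\sigma_tg(Y_t)-g(X_t).
\end{gather*}

\begin{lemma}\label{lem:err}
We have
\begin{equation}\label{close}
\sup_t|D_t-Z_t|+\sup_t|\Er_t-Z_t|\le\Lambda h,\qquad\sup_t\big(|Z_t|+|B_t|+|G_t|\big)\le\Lambda .
\end{equation}
If in addition
\begin{equation}\label{H}
G_t^2\le C(|Z_t|+Z_t^2)+\lambda_th,
\end{equation}
then
\begin{equation}\label{drift}
\operatorname{sgn}(Z_t)B_t\le C|Z_t|+\lambda_th .
\end{equation}
\end{lemma}
\begin{proof}
Assumption~\ref{ass1}(i) gives $|\varphi^{[1]}_t(y)-y|\le Ctw(y)$ for $t\le h$, and
\[
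\big|\varphi^{[1]}_h(y)-y-hf_1(\varphi^{[1]}_h(y))\big|\le Ch^2(1+|y|)^{2m+1}.
\]
So the jump of $Y$ at $t_k$ differs from $hf_1(Y_{t_k})$ by at most $\Lambda h^2$, uniformly in $k$. Hence $Y_0-x_0$ plus the sum of the jumps up to time $t$ differs from $\int_0^tf_1(Y_{\hat s})ds$ by at most $\Lambda h$. Subtracting \eqref{sde} gives $\sup_t|D_t-Z_t+Q_t(f_1)|\le\Lambda h$. Also $\sup_t|X_t^\bullet-Y_t|\le\Lambda h$. Now \eqref{close} follows from Proposition~\ref{prop:quad} and \eqref{mom}.

Assume \eqref{H}. Fix $k$ and put
\[
z=|Z_{t_k}|+h,\qquad\Theta=(hz)^{-1/2}\sup_{t_k\le t\le t_{k+1}}|Z_t-Z_{t_k}| .
\]
All moments of $\Theta$ are finite. Since $h\le z$, on this step we have $|Z_t|+h\le z(1+\Theta)$. By \eqref{H} and \eqref{close}, it follows that $G_t^2\le\lambda_tz(1+\Theta)$. The drift of $Z$ contributes at most $\Lambda$ to $\Theta$. As $z$ is $\mathcal F_{t_k}$-measurable, the BDG and Cauchy--Schwarz inequalities give, for $r\ge2$,
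\[
\|\Theta\|_r\le C+C\Big\|(1+\Theta)\frac1h\int_{t_k}^{t_{k+1}}\lambda_t\,dt\Big\|_{r/2}^{1/2}\le C+C(1+\|\Theta\|_r)^{1/2}.
\]
Thus $\|\Theta\|_r\le C$, uniformly in $k$ and $h$. In other words, $|Z_t-Z_{t_k}|\le\lambda_t\sqrt{hz}$ on the step. Young's inequality then gives $z\le2|Z_t|+\lambda_th$.

Finally, write $B_t=c_tD_{\hat t}+c_t'D_t$, where the difference quotients $c_t,c_t'$ lie in $[-\Lambda,K]$. Then
\[
|B_t-(c_t+c'_t)Z_t|\le\Lambda(h+|Z_t-Z_{\hat t}|)\le\lambda_t\sqrt{hz}\le z/2+\lambda_th\le|Z_t|+\lambda_th,
\]
which proves \eqref{drift}.
\end{proof}

The next lemma is a form of the Yamada--Watanabe argument \cite{YW,GR}.

\begin{lemma}\label{lem:yw}
Assume \eqref{H}, and let $\varepsilon\ge h$. Let $\phi\in C^2(\R)$ be even and convex, with $\phi(0)=0$ and $|\phi'|\le1$. Suppose that
\[
|z|\le2\phi(z)+C\varepsilon\quad\text{for all }z,\qquad\E\int_0^T\phi''(Z_t)G_t^2\,dt\le C\varepsilon .
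\]
Then $\sup_t\E|\Er_t|+\E\sup_t|\Er_t|^p\le C\varepsilon$ for every $p>1$.
\end{lemma}
\begin{proof}
Take $r>\max(p,2)$ and $V(z)=\phi(z)+|z|^r$. Since $zV'(z)\ge0$, \eqref{close}--\eqref{drift} give
\[
V'(Z_t)B_t+\tfrac12r(r-1)|Z_t|^{r-2}G_t^2\le C(|Z_t|+|Z_t|^r)+\lambda_th .
\]
By It\^o's formula, for every stopping time $\tau\le t$,
\[
\E(|Z_\tau|+|Z_\tau|^r)\le C\varepsilon+C\int_0^t\E(|Z_s|+|Z_s|^r)\,ds .
\]
Gronwall's inequality bounds the left side by $C\varepsilon$, first for deterministic times and then for all $\tau\le T$. Stopping when $|Z|$ reaches $u$ gives
\[
\PP\Big(\sup_t|Z_t|\ge u\Big)\le\frac{C\varepsilon}{u+u^r}.
\]
Since $1<p<r$, integration against $pu^{p-1}du$ gives $\E\sup_t|Z_t|^p\le C\varepsilon$. Now use \eqref{close}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:local}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\sigma\equiv1$, so $G_t^2\le C(|D_t|^{2q}+D_t^2)$. By \eqref{close}, this implies \eqref{H} and also
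\[
G_t^2\le\Lambda(|Z_t|+h)^{2q}.
\]
For $1/2<q<1$, take
\begin{equation}\label{phih}
\phi_h(z)=\sqrt{z^2+h^2}-h,\qquad\phi_h''(z)=\frac{h^2}{(z^2+h^2)^{3/2}}\le\frac{3h^2}{(|z|+h)^3}.
\end{equation}
Then $|z|\le\phi_h(z)+h$ and $\phi_h''(Z_t)G_t^2\le\Lambda h^{2q-1}$. Lemma~\ref{lem:yw} gives \eqref{main}.

For $q=1/2$, let $L=\frac12\log(1/h)\ge2\log2$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and
\[
\phi''(z)=\frac1L\Big(\frac1{|z|+h}-\frac1{|z|+\sqrt h}\Big).
\]
For $z\ge0$ we have $\phi'(z)=1-L^{-1}\log\frac{z+\sqrt h}{z+h}\in[0,1]$, and $\phi'(z)\ge1/2$ if $z\ge\sqrt h$. Thus $|z|\le2\phi(z)+\sqrt h$ and $\phi''(Z_t)G_t^2\le\Lambda/L$. Lemma~\ref{lem:yw} again gives \eqref{main}.

For $q=1$ we have $|G_t|\le C|Z_t|+\Lambda h$. Take $r>\max(p,2)$. By \eqref{drift} and Young's inequality, the drift of $|Z_t|^r$ is at most $C|Z_t|^r+\lambda_th^r$. Hence $\E|Z_\tau|^r\le Ch^r$ for all stopping times $\tau\le T$, and
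\begin{equation}\label{weak}
\PP\Big(\sup_t|Z_t|\ge u\Big)\le\min\big(1,C(h/u)^r\big).
\end{equation}
Integrate against $pu^{p-1}du$ and use \eqref{close}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Compose the coefficients with $\pi_{R+3}$. The new coefficients are bounded and satisfy Assumption~\ref{ass1}. Let $\tilde\Er$ be the error of the corresponding scheme. Suppose that $\sup_t|X_t|\le R$ and $\sup_t|\tilde\Er_t|\le1$. Then, for small $h$, all stages of the truncated scheme stay in $[-R-2,R+2]$, so $\Er=\tilde\Er$ by local pathwise uniqueness. The expectation in the corollary is therefore at most $\E\sup_t|\tilde\Er_t|^2\le C_R\varepsilon_q(h)$. Letting $h\to0$ and then $R\to\infty$ gives convergence in probability. Uniform integrability gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
\begin{proof}
\emph{Step 1: the coefficient $g$.} Let $L>0$ be a Lipschitz constant of $a'$, and let $x$ be interior. As $\bar a\ge0$ within distance $\delta(x)$ of $x$,
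\[
0\le a(x)-|a'(x)|u+Lu^2/2,\qquad0\le u\le\delta(x).
\]
Choose $u=\min(|a'(x)|/L,\delta(x))$, as in the proof of Glaeser's inequality. This gives $(a')^2/a\le\max(2L,2|a'|/\delta)$ at $x$.

If $\mathcal B=\emptyset$, then $g$ is Lipschitz. Moreover $\partial_\xi\Gamma$ can vanish only if $\Gamma$ is constant, so $\sigma\equiv1$. The claim is then Theorem~\ref{thm:upper} with $q=1$.

From now on $\mathcal B\ne\emptyset$. Since $|a'|\le C+L\delta$, we get $|g'|\le C(1+\delta^{-1/2})$. Integrate this bound, and use $(\sqrt s-\sqrt t)^2\le2(s-t)^2/(s+|s-t|)$. For distinct $x,y\in\mathcal X$ we obtain
\begin{equation}\label{gmod}
|g(x)-g(y)|^2\le C\Big(d^2+\frac{d^2}{\delta(x)+d}\Big),\qquad d=|x-y| .
\end{equation}
The right side is increasing in $d$ and at most $C(d^2+d)$. So Assumption~\ref{ass1} holds with $q=1/2$, and \eqref{close} is available.

\emph{Step 2: sign changes.} Suppose that $\sigma_t=-1$, and put $\xi=W_t-W_{\hat t}$. Then $\partial_\xi\Gamma(Y_{\hat t},\cdot)$ vanishes somewhere between $0$ and $\xi$, and there $\Gamma$ equals some $b\in\mathcal B$. By \eqref{Gamma} and Gronwall's inequality, $|Y_t-b|\le C\xi^2e^{C|\xi|}\le\lambda_th$. Therefore
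\begin{equation}\label{flip}
g(Y_t)^2\le\lambda_th\quad\text{and}\quad\delta(X_t)\le|Z_t|+\lambda_th\qquad\text{on }\{\sigma_t=-1\}.
\end{equation}
We have $G_t=g(Y_t)-g(X_t)-2g(Y_t)\one_{\{\sigma_t=-1\}}$. So \eqref{gmod} and \eqref{flip} yield
\begin{equation}\label{Gexp}
G_t^2\le C\Big(d_t^2+\frac{d_t^2}{\delta(X_t)+d_t}\Big),\qquad d_t=|Z_t|+\lambda_th .
\end{equation}
This implies \eqref{H}, and hence \eqref{drift}.

\emph{Step 3: inverse moments.} We claim that
\begin{equation}\label{inv}
\E\int_0^T\lambda_t\,\delta(X_t)^{-\beta}dt\le C,\qquad0<\beta<\nu .
\end{equation}
By H\"older's inequality, after increasing $\beta$ slightly, it suffices to treat $\lambda\equiv1$ and $\beta\ne1$. Consider one boundary at a time. After a translation and a reflection, it is the left endpoint $0$. For $\eta\in(0,1)$, let $V_\eta(x)=(x+\eta)^{1-\beta}/(1-\beta)$. Then
\begin{equation}\label{LV}
\mathcal LV_\eta(x)=(x+\eta)^{-\beta}\Big(f(x)-\frac{\beta a(x)}{2(x+\eta)}\Big).
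\end{equation}
Since $f(0)>\beta a'(0)/2$, the bracket exceeds a positive constant near $0$, uniformly in $\eta$. Hence $\mathcal LV_\eta\ge c(x+\eta)^{-\beta}-Cw(x)$ on $\mathcal X$. Also $V_\eta(x)\le C(1+x)$ and $V_\eta(x_0)\ge-C$. It\^o's formula, \eqref{mom} and monotone convergence as $\eta\downarrow0$ give \eqref{inv}.

\emph{Step 4: proof of (ii).} We have $d_t\le\lambda_t(|Z_t|+h)$. By \eqref{phih} and \eqref{Gexp},
\[
\phi_h''(Z_t)G_t^2\le\lambda_t\Big(h+\frac h{\delta(X_t)+h}\Big)\le\lambda_th^\beta\big(1+\delta(X_t)^{-\beta}\big).
\]
Apply \eqref{inv} and Lemma~\ref{lem:yw} with $\varepsilon=h^\beta$.

\emph{Step 5: proof of (i).} Choose $r\in(p,2\nu-1)$ and put $\gamma=(r-1)/2$, so that $1<\gamma+1<\nu$. Let $\omega\ge1$ be a $C^2$ function on $\mathcal X\setminus\mathcal B$ that equals $\delta^{-\gamma}$ near $\mathcal B$ and is constant outside a bounded set. The computation \eqref{LV}, with $\eta=0$ and $\beta=\gamma+1$, gives
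\begin{equation}\label{Lomega}
\mathcal L\omega\le-c\,\delta^{-\gamma-1}\quad\text{near }\mathcal B .
\end{equation}
Elsewhere $\mathcal L\omega$ is bounded. Thus $\omega(X_t)-Ct$ is a local supermartingale before $X$ reaches $\mathcal B$, and the maximal inequality shows that $\mathcal B$ is never reached.

Let $\Phi(z)=(z^2+h^2)^{r/2}$, $u=(Z^2+h^2)^{1/2}$ and $V=\omega(X)\Phi(Z)$. The drift of $V$ is
\[
\omega\Phi'B+I+\Phi\mathcal L\omega,\qquad\text{where}\quad I=\tfrac12\omega\Phi''G^2+g\omega'\Phi'G .
\]
Here $\omega$ and $g$ are evaluated at $X$, and $\Phi$ at $Z$. Direct differentiation gives
\begin{equation}\label{Phi}
|\Phi'|\le ru^{r-1},\qquad0\le\Phi''\le Cu^{r-2},\qquad Z^2\Phi''\le(r-1)Z\Phi'+rh^2u^{r-2}.
\end{equation}
By \eqref{drift} and Young's inequality, $\omega\Phi'B\le CV+\lambda_th^r\omega$.

Consider a boundary, again normalised to be the left endpoint $0$, and put $\kappa=\sqrt{a'(0)}$. The function $a(x)/x$ is Lipschitz and positive near $0$. Hence $g(x)=\kappa\sqrt x(1+O(x))$, and $g(x)-\kappa\sqrt x$ is Lipschitz near $0$. Together with linear growth, this gives, for small $x>0$ and all $y\in\mathcal X$,
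\[
g(y)-g(x)=\frac{\kappa(y-x)}{\sqrt x+\sqrt y}+O(|y-x|).
\]
Fix $\eta\in(0,1)$. On $\{\sigma_t=-1\}$, \eqref{flip} gives $2\kappa^{-1}g(Y)\sqrt{\delta(X)}\le\eta|Z|/2+\lambda_th$. So there is $x_1\in(0,\eta)$ such that, whenever $X\le x_1$,
\[
G=\frac\kappa{\sqrt X}(\theta Z+R),\qquad\theta=\frac{\sqrt X}{\sqrt X+\sqrt Y}\in[0,1],\qquad|R|\le\eta|Z|+\lambda_th .
\]
Since $2\gamma=r-1$, on this event
\[
I=\tfrac12\kappa^2X^{-\gamma-1}\Big[\Phi''\cdot(\theta Z+R)^2-(r-1)(1+O(X))\,\Phi'\cdot(\theta Z+R)\Big].
\]
By \eqref{Phi} and $\theta^2\le\theta$, the leading terms satisfy
\[
\theta^2Z^2\Phi''-(r-1)\theta Z\Phi'\le rh^2u^{r-2}.
\]
As $h\le u$, the square bracket is therefore at most $C\eta u^r+\lambda_thu^{r-1}$. By Young's inequality it is at most $C\eta u^r+\lambda_th^r$. Here $\lambda_t$ depends on $\eta$, but $C$ does not. Choose $\eta$ so small that \eqref{Lomega} absorbs the first term. Then
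\[
I+\Phi\mathcal L\omega\le\lambda_th^r\delta(X)^{-\gamma-1}\qquad\text{if }\delta(X)\le x_1 .
\]
If $\delta(X)>x_1$, then $\omega$, $g\omega'$ and $\mathcal L\omega$ are bounded, and $|G|\le C|Z|+\lambda_th$ by \eqref{Gexp}. So $I+\Phi\mathcal L\omega\le CV+\lambda_th^r$ there.

In all cases the drift of $V$ is at most $CV+\lambda_th^r(1+\delta(X)^{-\gamma-1})$, and $V_0=\omega(x_0)h^r$. Localisation, \eqref{inv}, Gronwall's inequality and Fatou's lemma give
\[
\E|Z_\tau|^r\le\E V_\tau\le Ch^r
\]
for all stopping times $\tau\le T$. This implies \eqref{weak}. Since $p<r$, part (i) follows by integration and \eqref{close}.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}
Throughout this appendix the coefficients are those of \eqref{weier}.

\subsection{Auxiliary results}
The first lemma is a classical argument for lacunary series.

\begin{lemma}\label{lem:rough}
There are $A\ge1$, $\kappa\in(0,1/2]$ and $c>0$ with the following property. For $x\in\R$ and $0<|d|\le1$ there is a point $y$, depending measurably on $(x,d)$, such that $|y-x|\le A|d|$ and
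\[
|g(y'+d')-g(y')|\ge c|d|^q\qquad\text{whenever }|y'-y|\le\kappa|d|,\ |d'-d|\le\kappa|d| .
\]
\end{lemma}
\begin{proof}
Let $\Delta(y)=g(y+d)-g(y)$, and choose $n\ge0$ with $1\le2^n|d|<2$. Let $k$ be a Schwartz function such that $\int k(u)e^{i\xi u}du$ is supported in $(1/2,2)$ and equals $1$ at $\xi=1$. Only the frequency $2^n$ survives in the integral
\[
\int\Delta(x+2^{-n}u)k(u)\,du=\tfrac12c_q2^{-nq}e^{i2^nx}\big(e^{i2^nd}-1\big).
\]
The right side has modulus at least $c_1|d|^q$. Since $|\Delta|\le C|d|^q$, the region $|u|>A$ contributes at most $c_1|d|^q/2$ for a suitable fixed $A$. Let $y$ be the smallest maximiser of $|\Delta|$ on $[x-A|d|,x+A|d|]$. Then $|\Delta(y)|\ge c_1|d|^q/(2\int|k|)$. Replacing $(y,d)$ by $(y',d')$ changes the increment by at most $C\kappa^q|d|^q$, so it suffices to take $\kappa$ small.
\end{proof}

For our coefficients $B\equiv0$, so $Z=\int G\,dW$ is a martingale, and
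\begin{equation}\label{saw}
D_t=Z_t+\zeta_t,\qquad\zeta_t=\hat t+\vartheta h-t\in[-h,h],\qquad G_t=g(X_t+D_t)-g(X_t),\qquad\Er_T=Z_T .
\end{equation}
The next lemma shows that $G_t^2$ has size $|D_t|^{2q}$ on average.

\begin{lemma}\label{lem:avg}
There are $H,r_0,c>0$ and a deterministic set $\mathcal N\subset[0,T]$ of measure at most $Ch$ with the following property. If $r\le r_0$, $t\notin\mathcal N$ and $t+Hr^2\le T$, then
\[
\E\Big[\int_t^{t+Hr^2}G_s^2\one_{\{|D_s|\le3r\}}\,ds\;\Big|\;\mathcal F_t\Big]\ge c\,r^{2+2q}\qquad\text{on }\{r\le|D_t|<2r\}.
\]
\end{lemma}
\begin{proof}
Put $\tau=Hr^2$, take $r_0\le1/2$, and write $\E_t,\PP_t$ for conditioning on $\mathcal F_t$. We work on the stated event. Let $y$ be given by Lemma~\ref{lem:rough} for $(X_t,D_t)$, and let $U=[y-\kappa r,y+\kappa r]$.

The increment $M=\int_t^{t+\tau}g(X_s)dW_s$ satisfies $\E_tM^2\ge\tau$ and $\E_tM^4\le C\tau^2$. By H\"older's inequality, $\E_t|M|\ge c_2\sqrt\tau$. By Tanaka's formula, the conditional expected local time of $X$ at $z\in U$ during $[t,t+\tau]$ is at least
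\[
\E_t|M|-2|X_t-z|-2\tau\ge\big(c_2\sqrt H-2(2A+1)-2Hr\big)r .
\]
Choose $H$ large and then $r_0$ small, so that this is at least $r$. Since $g^2\le4$, the occupation formula gives
\begin{equation}\label{occ}
\E_t\int_t^{t+\tau}\one_U(X_s)\,ds\ge\kappa r^2/2 .
\end{equation}

Let $\mathcal N$ consist of the times within $4Hh^2/\kappa^2$ of a grid point, and assume $Hr_0\le\kappa/2$. We claim that $|\zeta_s-\zeta_t|\le\kappa r/2$ on $[t,t+\tau]$. If $r\ge2h/\kappa$, this holds because $\zeta$ oscillates by at most $h$. Otherwise the interval contains no grid point, and $|\zeta_s-\zeta_t|\le\tau\le\kappa r/2$.

Let $\varrho$ be the first time after $t$ at which $|Z-Z_t|=\kappa r/2$. Up to $\varrho\wedge(t+\tau)$ we have $|D_s-D_t|\le\kappa r$, and hence $|D_s|\le3r$ and $|G_s|\le Cr^q$. By It\^o's isometry and Chebyshev's inequality, $\PP_t(\varrho\le t+\tau)\le Cr^{2q}$. After decreasing $r_0$, \eqref{occ} gives
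\[
\E_t\int_t^{\varrho\wedge(t+\tau)}\one_U(X_s)\,ds\ge\kappa r^2/2-C\tau r^{2q}\ge\kappa r^2/4 .
\]
At all the times counted in this integral, $|G_s|\ge cr^q$ by Lemma~\ref{lem:rough}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We may assume $Hr_0^2\le T/8$, and we take $h$ small. Write $\varepsilon=\varepsilon_q(h)$. For $T'\in\{T/4,T\}$, put $e=\E|Z_{T'}|$ and $\mathcal T=[0,T'/2]\setminus\mathcal N$. We bound the time that $D$ spends at each scale in terms of $e$.

\emph{Step 1: intermediate scales.} By Tanaka's formula, the expected local time of $Z$ at $z$ up to time $T'$ is $\E|Z_{T'}-z|-|z|\le e$. The occupation formula and \eqref{saw} give
\[
\E\int_0^{T'}G_s^2\one_{\{|D_s|\le3r\}}\,ds\le2(3r+h)e .
\]
Take expectations in Lemma~\ref{lem:avg} and integrate over $t\in\mathcal T$. By Fubini's theorem,
\begin{equation}\label{mid}
\int_{\mathcal T}\PP(r\le|D_t|<2r)\,dt\le Ce\,r^{1-2q},\qquad h/8\le r\le r_0 .
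\end{equation}

\emph{Step 2: small scales.} Let $t\in[t_k,t_k+h/2)$ and $t'=t+h/2$. Let $E_t$ be the event that $|D_t|<h/8$ and $|D_{t'}|<h/8$. On $E_t$, \eqref{saw} gives $Z_{t'}-Z_t\ge h/4$ and $|Z_t|,|Z_{t'}|\le2h$. The function $\phi_h$ of \eqref{phih} is convex, with $\phi_h''\ge c/h$ on $[-2h,2h]$. Hence
\[
\phi_h(Z_{t'})-\phi_h(Z_t)-\phi_h'(Z_t)(Z_{t'}-Z_t)\ge ch\one_{E_t}.
\]
Since $Z$ is a martingale, $ch\,\PP(E_t)\le\E\phi_h(Z_{t_{k+1}})-\E\phi_h(Z_{t_k})$. Also,
\[
\PP(|D_t|<h/8)+\PP(|D_{t'}|<h/8)\le1+\PP(E_t).
\]
Integrate in $t$, sum over the $k$ with $t_k<T'/2$, and use $\phi_h(z)\le|z|$. This gives
\begin{equation}\label{small}
\int_0^{T'/2}\PP(|D_t|<h/8)\,dt\le T'/4+h+Ce .
\end{equation}

\emph{Step 3: the first moment.} For $t\le T'$ and $h\le r_0/2$, Markov's inequality gives $\PP(|D_t|>r_0)\le2e/r_0$. Add this bound, \eqref{small}, and \eqref{mid} for the scales $r_j=2^jh/8\le r_0$, $j\ge0$. We obtain
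\[
T'/2-Ch\le|\mathcal T|\le T'/4+h+Ce\Big(1+\sum_{r_j\le r_0}r_j^{1-2q}\Big)\le T'/4+h+Ce/\varepsilon .
\]
For small $h$ it follows that
\begin{equation}\label{first}
\E|Z_{T'}|\ge c\,\varepsilon,\qquad T'\in\{T/4,T\}.
\end{equation}
This proves the theorem for $p=1$. If $q<1/2$, then $\varepsilon=1$, and Jensen's inequality gives every $p$.

\emph{Step 4: higher moments.} Let $1/2\le q<1$, so that $h=o(\varepsilon)$, and take $T'=T$. The function $t\mapsto\E|Z_t|$ is non-decreasing. Hence \eqref{first} at $T/4$ and \eqref{saw} give
\[
\int_{\mathcal T}\E|D_t|\,dt\ge c_3\varepsilon .
\]
On the other hand, $e\le C\varepsilon$ by Theorem~\ref{thm:upper}. So for fixed $r_*\le r_0$, \eqref{mid} gives
\[
\int_{\mathcal T}\E\big[|D_t|\one_{\{|D_t|<r_*\}}\big]dt\le Th+C\varepsilon\sum_{r_j\le r_*}r_j^{2-2q}\le Th+C\varepsilon r_*^{2-2q}.
\]
Choose $r_*$ with $Cr_*^{2-2q}\le c_3/4$. For small $h$ we conclude that
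\[
\int_{\mathcal T}\E|D_t|^p\,dt\ge r_*^{p-1}\int_{\mathcal T}\E\big[|D_t|\one_{\{|D_t|\ge r_*\}}\big]dt\ge r_*^{p-1}c_3\varepsilon/2 .
\]
Finally, $\E|D_t|^p\le2^{p-1}(\E|Z_T|^p+h^p)$ for all $t\le T$, and $h^p=o(\varepsilon)$. Therefore $\E|\Er_T|^p=\E|Z_T|^p\ge c\,\varepsilon$.
\end{proof}
\end{document}
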